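# An Optimal Algorithm and a Matrix Multiplication Barrier for Preemptive Scheduling on Uniform Machines with Controllable Processing Times —The Case of a Common Release Date—

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study preemptive scheduling of $n$ jobs with controllable processing times on $m\le n$ uniform machines. All jobs are released together, and the total linear compression cost is minimized. Shakhlevich, Shioura and Strusevich solve these problems within a factor $O(\log n)$ of the time needed to construct a feasible schedule.

For a common due date we remove this factor. Our algorithm takes $O(n+m\log m)$ time, which is optimal for algebraic computation trees. For arbitrary due dates and $\kappa$ distinct speeds, we compute optimal processing times, without listing the schedule, in $O(n\min\{\kappa+\log m,\sqrt m\log m\}\log n)$ time using the fast Fourier transform. Both algorithms are deterministic and accept real data.

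We also prove that an $O(nm^{1/2-\varepsilon})$ bound for the second problem, with $m=\Theta(n^\alpha)$ for any fixed $0<\alpha\le1$, would give truly subcubic Boolean matrix multiplication. The exponent $1/2$ is thus best possible for combinatorial algorithms under the combinatorial Boolean matrix multiplication conjecture.

## 1 Introduction

This paper improves the two bounds for uniform machines in the divide-and-conquer framework of Shakhlevich, Shioura and Strusevich [12], and gives a lower bound for each problem.

**Our Problems** The jobs of $N=\{1,\dots,n\}$ are processed on machines of speeds $s_1\ge\dots\ge s_m>0$, of which $\kappa$ are distinct. We assume $2\le m\le n$; machines other than the $n$ fastest are never needed. Job $j$ is available from time $0$ to its due date $d(j)$. Preemption and migration are allowed. At any moment a job uses at most one machine and a machine runs at most one job.

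We choose processing requirements with $0\le\underline p(j)\le p(j)\le\overline p(j)$ that can be scheduled, so as to minimize $\sum_j w(j)(\overline p(j)-p(j))$, where $w(j)\ge0$. Following [12], the problem is called Uni-SameR-SameD if all due dates are equal, and Uni-SameR-ArbD in general. By time reversal, the latter also covers arbitrary release dates with a common due date.

No input is assumed to be sorted. Arithmetic operations and comparisons on reals have unit cost. We write $\mathsf M(k)$ for the cost of multiplying two polynomials of degree $k$. The fast Fourier transform (FFT) gives $\mathsf M(k)=O(k\log k)$ when roots of unity are available. Without them, $\mathsf M(k)=O(k\log k\log\log k)$ [4].

**Previous Results** For fixed processing requirements, Gonzalez and Sahni [9] construct a schedule for a common due date in $O(n+m\log m)$ time. Sahni and Cho [11] handle arbitrary due dates in $O(mn+n\log n)$ time, and show that $\Omega(mn)$ preemptions may be necessary.

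For controllable requirements, the method of [12] costs an extra factor of at most $O(\log n)$. It is developed further in [13] and surveyed in [14]. We know of no published improvement of the resulting bounds, which appear in Table 1.

| Problem | Previous Results [12, 13] | This Paper | Feasible Schedule |
|---|---|---|---|
| Uni-SameR-SameD | $O(\min\{n\log n,\ n+m\log m\log n\})$ | $\Theta(n+m\log m)$ | $O(n+m\log m)$ [9] |
| Uni-SameR-ArbD | $O(mn\log n)$ | $O(n\min\{\kappa+\log m,\sqrt m\log m\}\log n)$ | $O(mn+n\log n)$ [11] |

Table 1: Time for computing optimal processing requirements. The new bound in the second row uses the FFT.

**Our Approach and Results** Our first result shows that, for a common due date, optimization is asymptotically no harder than constructing a schedule.

**Theorem 1.1.** *Uni-SameR-SameD can be solved deterministically, including the construction of a schedule, in $O(n+m\log m)$ time. This is optimal in the algebraic computation tree model.*

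The second algorithm of [12] sorts $m$ numbers at every level of its recursion. We shrink the set of undecided jobs and the set of undecided capacity constraints together, so that the sorting costs form a convergent series.

**Theorem 1.2.** *Optimal processing requirements for Uni-SameR-ArbD can be computed deterministically in $O(n)$ space and $O(n\sigma\log n)$ time, where $\sigma=\min\{\kappa+\log m,\ \mathsf M(\lceil\sqrt m\rceil)\}$.*

Here all subproblems of one recursion level are solved in a single sweep, and no schedule is built. A schedule can be obtained afterwards by [11]. With the FFT, the total time is then $O(mn)$ whenever $m\ge(\log n\log\log n)^2$, which matches the worst-case size of the schedule.

The next theorem explains the factor $\min\{\kappa,\sqrt m\}$.

**Theorem 1.3.** *Given $q$ pairs of $K\times K$ zero-one matrices, one can construct in $O(n)$ time an instance of Uni-SameR-ArbD with*
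$$m=8K^2,\qquad \kappa=2K,\qquad n=16K^2q,$$
*and polynomially bounded integer data, from whose unique optimal solution all $q$ integer matrix products can be recovered in $O(n)$ time.*

In particular, a near-linear algorithm for the scheduling problem would multiply zero-one matrices in nearly quadratic time. We leave open whether fast matrix multiplication can lower the exponent in Theorem 1.2, and whether $O(mn+n\log n)$ is attainable for all $m$.

Several ingredients are known. Bisection of the weight order and decomposition into minors come from [12]; see also [8]. The merging rule in Sect. 4.2 is a numerical form of the composite processors of [9, 11]. Deferring updates and executing them by FFT is standard for dynamic convolution [5, 10]. A reduction from matrix multiplication in the same spirit as ours, for a geometric problem, appears in [1].

**Organization of This Paper** Sect. 2 recalls the polymatroid formulation. Theorems 1.1, 1.2 and 1.3 are proved in Sects. 3, 4 and 5, respectively. Three supporting proofs are in the Appendix.

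## 2 Parametric Form of the Polymatroid Optimization Problem

Number the jobs so that $d(1)\le\dots\le d(n)$, and put $d(0)=0$ and $\Delta_t=d(t)-d(t-1)$. Let $s_i=0$ for $i\notin\{1,\dots,m\}$, and $S(i)=s_1+\dots+s_i$. We write $p(X)=\sum_{j\in X}p(j)$. It is known (see [7, 13]) that $p\ge0$ can be scheduled if and only if
$$p(X)\le\varphi(X):=\sum_{t=1}^n\Delta_t\,S(|X\cap[t,n]|)\qquad(X\subseteq N). \tag{2.1}$$
The function $\varphi$ is nondecreasing and submodular, since $S$ is nondecreasing and concave.

The *priority order* lists the jobs by nonincreasing weight, with ties broken by index. The *rank* of a job is its position in this order, and $N_k$ is the set of jobs of rank at most $k$. For $0\le k\le n$ define
$$u_k(j)=\begin{cases}\overline p(j)&(j\in N_k),\\ \underline p(j)&(j\notin N_k),\end{cases}\qquad g_k(X)=\varphi(X)-u_k(X),\qquad \mu_k=\min_{X\subseteq N} g_k(X).$$
The minimizers of $g_k$ are closed under union. Let $Y_k$ be the largest one. The instance is feasible if and only if $\mu_0=0$.

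The following facts are standard (cf. [8, 12]); a proof is in the Appendix.

**Lemma 2.1.** (i) $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_n$.

(ii) *If the instance is feasible, an optimal solution is given by*
$$p^*(j)=\overline p(j)+\mu_k-\mu_{k-1},\quad\text{where $k$ is the rank of $j$.}$$
*It is unique if the weights are positive and distinct.*

## 3 Uniform Parallel Machines with the Same Release/Due Dates

Sort the speeds and multiply them by the common due date, so that $\varphi(X)=S(|X|)$. Feasibility of $\underline p$ can be checked in $O(n+m\log m)$ time [9], and we assume it.

### 3.1 Reduction to a Search Problem

Order the entries of $u_k$ from largest to smallest, with ties broken by job index, and let $\alpha_k(i)$ be the entry in *place* $i$. For $0\le i\le m$ put
$$D_k(i)=\sum_{h>i}\alpha_k(h)-\sum_{h>i}s_h=\min_{|X|=i}g_k(X)-g_k(N).$$
Then $D_k(i)$ is nondecreasing in $k$, $D_k(m)\ge0$, and
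$$D_k(i)-D_k(i-1)=s_i-\alpha_k(i). \tag{3.1}$$

We say that *inequality $i$ holds at $k$* if $D_k(i)\ge0$. The index $k$ is *full* if inequalities $0,\dots,m$ all hold at $k$. Since $g_k(X)\ge g_k(N)$ for $|X|\ge m$, this is equivalent to $Y_k=N$.

It suffices to locate the first full index to within $m$.

**Lemma 3.1.** *Suppose we are given $0\le\lambda\le\rho\le n$ such that $\rho-\lambda\le m$, the index $\lambda$ is not full, and either $\rho$ is full or $\rho=n$. Then an optimal solution can be computed in $O(n+m\log m)$ time.*

We first test the indices $0$ and $n$, in $O(n+m\log m)$ time. If $0$ is full, Lemma 2.1 gives $p^*=\underline p$. If $n$ is not full, Lemma 3.1 applies with $\lambda=\rho=n$. Otherwise we run the following search.

### 3.2 The Algorithm

We maintain a *range* $[\lambda,\rho]$ and a *window* $\{a,\dots,b-1\}$ of width $\gamma=b-a$, subject to this invariant:

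> The index $\lambda$ is not full, the index $\rho$ is full, and every inequality outside the window holds at $\lambda$.

Initially $(\lambda,\rho,a,b)=(0,n,0,m)$. By monotonicity, the inequalities outside the window hold throughout the range.

The jobs of $N_\rho\setminus N_\lambda$ are *open*. The others are *closed*, and their entries in $u_k$ are constant over the range. The *summary* of the range consists of the unsorted open jobs, the $m$ largest closed entries (all of them if there are fewer), and the sum of the closed entries.

Given the summary and an index $k$ in the range, linear-time selection [3] yields each of the following in $O(\rho-\lambda+m)$ time:

- a single value $D_k(i)$;
- the unsorted entries of $u_k$ in any given interval of places within $[1,m]$;
- the summary of any subrange.

To *probe* $k$, compute $D_k(a)$, sort the entries in places $a+1,\dots,b-1$, and use (3.1) to decide whether $k$ is full. Then set $\rho:=k$ if it is, and $\lambda:=k$ if it is not. A probe preserves the invariant and takes
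$$O(\rho-\lambda+m+\gamma\log m) \tag{3.2}$$
time.

When $\gamma\ge2$, let $c=a+\lfloor\gamma/2\rfloor$ and $x=s_{c+1}$. An open job is *large* if $\overline p(j)\ge x$. Many large jobs force the second half of the window to hold. With few large jobs, the first half can be tested repeatedly after a single sort, as the next lemma shows.

**Lemma 3.2.** *Suppose there are at most $\gamma$ large jobs. After preprocessing within the bound (3.2), we can test whether inequalities $a,\dots,c-1$ all hold at $k$ in $O(\rho'-\lambda'+m)$ time, given the summary of any subrange $[\lambda',\rho']$ containing $k$.*

*Proof.* Build a sorted list $\Lambda$ containing both bounds of every large job, and those closed entries whose place *among the closed entries* lies strictly between $a-\gamma$ and $c$. It has $O(\gamma)$ elements.

Consider an entry of $u_k$ of value at least $x$ in a place $i$ with $a<i<c$. If its job is open, then the job is large. If its job is closed, then at most $\gamma$ open entries precede it, so its place among the closed entries lies in $[i-\gamma,i]$. In both cases the entry belongs to $\Lambda$.

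For a test, compute $D_k(a)$, select the entries in places $a+1,\dots,c-1$, and mark those of value at least $x$. A scan of $\Lambda$ lists the marked entries in order, and (3.1) gives the corresponding values of $D_k$. The unmarked entries come last and satisfy $\alpha_k(i)<x\le s_i$. Hence $D_k$ increases at their places, and they can be ignored. □

While $\rho-\lambda>m$, we perform a *round* consisting of the following steps.

**Step 1.** Probe $\lfloor(\lambda+\rho)/2\rfloor$. If $\gamma=1$, end the round.

**Step 2.** If there are more than $m$ large jobs, probe the rank $k$ of the $m$-th large job in priority order. If this $k$ is not full, set $b:=c$ and end the round.

**Step 3.** While more than $\gamma$ large jobs remain, probe the rank of the median large job in priority order.

**Step 4.** Using Lemma 3.2, test inequalities $a,\dots,c-1$ at $\lambda$. If they all hold, set $a:=c$ and end the round. Otherwise, bisect a copy of the range with the same test until we have $\lambda'<\rho'\le\lambda'+m$ such that one of them fails at $\lambda'$ and all hold at $\rho'$. Set $\lambda:=\lambda'$ and probe $\rho'$. If $\rho'$ is full, the search is over. If not, set $a:=c$.

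### 3.3 Analysis

We check that the changes of the window preserve the invariant. In Step 2, the vector $u_k$ has at least $m$ entries of value at least $x$. Thus $\alpha_k(i)\ge x\ge s_i$ for $c<i\le b$, and (3.1) gives
$$D_k(c)\ge D_k(c+1)\ge\dots\ge D_k(b)\ge0.$$
So the discarded inequalities hold at the new value $\lambda=k$. In Step 4, we set $a:=c$ only when inequalities $a,\dots,c-1$ hold at the current $\lambda$.

Number the rounds $t=0,1,\dots$. Each round halves the range, up to rounding. It also replaces $\gamma$ by $\lfloor\gamma/2\rfloor$ or $\lceil\gamma/2\rceil$, unless $\gamma=1$ or the search ends. At the start of round $t$, therefore,
$$m<\rho-\lambda\le\lceil n/2^t\rceil,\qquad \max\{1,\lfloor m/2^t\rfloor\}\le\gamma\le\lceil m/2^t\rceil.$$
Hence (3.2) is $O(2^{-t}(n+m\log m))$ throughout the round.

Step 3 starts with at most $m$ large jobs, and each probe halves their number. It makes $O(1+\log(m/\gamma))=O(t+1)$ probes. The bisection in Step 4 works on geometrically shrinking ranges of length greater than $m$, so it takes $O(\rho-\lambda+m)$ time in total. The whole search thus costs
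$$\sum_{t\ge0}O\big((t+1)2^{-t}(n+m\log m)\big)=O(n+m\log m).$$

Lemma 3.1 now gives optimal requirements, and [9] gives the schedule. Together with the lower bound in Appendix A.3, this proves Theorem 1.1.

## 4 Uniform Parallel Machines with the Same Release Dates and Different Due Dates

### 4.1 Divide-and-Conquer by Sweeps

Consider an ordered partition of $N$ into *classes*, and a vector $v\ge0$. For a class $C$, let $Z$ be the union of the preceding classes, and define
$$f_C(X)=\varphi(Z\cup X)-\varphi(Z)-v(X)\qquad(X\subseteq C).$$
The *offset* of a job $t\in C$ is $|Z\cap[t,n]|$. A *sweep* computes the minimum and the largest minimizer of $f_C$ for every class.

**Lemma 4.1.** *Given the offsets, a sweep takes $O(n\sigma)$ time and $O(n)$ space.*

We prove the lemma in Sects. 4.2 and 4.3, after deducing the theorem from it.

*Proof of Theorem 1.2.* Sort the speeds, due dates and weights. Put $Y_{-1}=\emptyset$ and $Y_{n+1}=N$. We maintain a partition of $\{0,\dots,n+1\}$ into intervals, where $[a,b]$ carries the class $C=Y_b\setminus Y_{a-1}$. Initially there is one interval, and all offsets are zero.

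For $[a,b]$, take $k=\lfloor(a+b)/2\rfloor$ and let $v=u_k$ on $C$. (If $a=b=n+1$, take $v=0$ and ignore the answer.) We have $Z=Y_{a-1}$ and $f_C(X)=g_k(Z\cup X)-g_k(Z)$. Since $Y_{a-1}\subseteq Y_k\subseteq Y_b$, the sweep returns the set $Y_k\setminus Y_{a-1}$ and the value $\mu_k-g_k(Y_{a-1})$.

If $a<b$, we split the interval into $[a,k]$ and $[k+1,b]$. The offset of a job $t$ in the second new class grows by the number of jobs of the first new class with index above $t$. Other offsets are unchanged. One backward scan, with a counter for each class, performs all these updates in $O(n)$ time.

After $O(\log n)$ sweeps all intervals are singletons. One more sweep gives $\nu_k=\mu_k-g_k(Y_{k-1})$ for $0\le k\le n$, with $\nu_k=0$ for an empty class. The value $\nu_0=\mu_0$ decides feasibility. The vectors $u_k$ and $u_{k-1}$ differ only at the job $j$ of rank $k$, so Lemma 2.1 yields
$$p^*(j)=\nu_k+\begin{cases}\underline p(j)&(j\in Y_{k-1}),\\ \overline p(j)&(j\notin Y_{k-1}).\end{cases}\qquad □$$

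### 4.2 One List for All Subproblems

Fix a class $C$, and write $z_t=|Z\cap[t,n]|$ and $n_t=|C\cap[t,n]|$. For $0\le t\le n$ and $0\le i\le n_{t+1}$ let
$$F_t(i)=\min_{X\subseteq C\cap[1,t]}\Big\{\sum_{h=1}^t\Delta_h\big[S(z_h+i+|X\cap[h,t]|)-S(z_h)\big]-v(X)\Big\}.$$
Here $i$ represents the number of chosen jobs of $C$ with index above $t$. We have $F_0\equiv0$ and $F_n(0)=\min f_C$. For $0\le i\le n_t$ put
$$G_t(i)=F_{t-1}(i)+\Delta_t[S(z_t+i)-S(z_t)].$$
Then $F_t=G_t$ if $t\notin C$. If $t\in C$, then
$$F_t(i)=\min\{G_t(i),\ G_t(i+1)-v(t)\}, \tag{4.1}$$
where the second term corresponds to choosing $t$.

We store $F_t(0)$ and the increments $F_t(i)-F_t(i-1)$, and show by induction that the increments are nonincreasing in $i$. The increments $c_1,\dots,c_{n_t}$ of $G_t$ arise from those of $F_{t-1}$ by adding $\Delta_ts_{z_t+i}$ to the $i$-th one, so they are nonincreasing.

For $t\in C$, let $\theta=\theta_t$ be the number of indices $i$ with $c_i>v(t)$. The second term attains the minimum in (4.1) exactly when $i\ge\theta$. Hence the increments of $F_t$ are obtained as follows.

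- If $\theta=0$, delete $c_1$.
- If $0<\theta<n_t$, replace $c_\theta$ by $c_\theta+c_{\theta+1}-v(t)$ and delete $c_{\theta+1}$.
- If $\theta=n_t$, delete $c_\theta$.

In the first case $F_t(0)=F_{t-1}(0)+c_1-v(t)$; otherwise $F_t(0)=F_{t-1}(0)$. In the second case the new value lies between $c_{\theta+1}$ and $c_\theta$. This completes the induction.

To recover a minimizer, scan $C$ backward and choose $t$ whenever at least $\theta_t$ jobs have been chosen already. This chooses $t$ exactly when some minimizer consistent with the previous decisions contains $t$. By induction along the scan, the result is the largest minimizer.

Now concatenate the lists of increments of all classes, in class order. At step $t$, the preceding classes contribute exactly $z_t$ terms, so the $i$-th increment of $C$ is at position $z_t+i$. Consequently, the updates of all classes amount to one operation on the concatenated list $x_1,x_2,\dots$:
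$$\textsf{Add}(\Delta_t):\qquad x_i:=x_i+\Delta_ts_i\quad\text{for all }i.$$
The rest of step $t$ concerns only the class of $t$, whose positions are known from the offset of $t$ and a counter for $n_t$. It consists of one *search* for a value in a nonincreasing stretch of the list, $O(1)$ reads and writes, and one deletion.

We regard the list as infinite and initially zero; step $t$ uses only its first $n-t+1$ terms. All terms beyond position $m$ remain zero. Indeed, $\textsf{Add}$ does not change them, deletions move terms only to the left, and an overwritten term satisfies $c_\theta>v(t)\ge0$ and so has position at most $m$. Operations beyond position $m$ are therefore trivial.

### 4.3 Implementing the List

It remains to perform a step in $O(\sigma)$ amortized time. We give one implementation for each term of the minimum defining $\sigma$.

**Few speeds.** Keep positions $1,\dots,m$ in a linked list and in a balanced tree with subtree sizes. Let $T$ be the sum of the arguments of all $\textsf{Add}$ operations so far, and store $x_i-Ts_i$ at position $i$. Then $\textsf{Add}$ changes only $T$. A read, write or search takes one descent of the tree.

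A deletion removes one node and brings in a zero from position $m+1$. When a term moves from position $i+1$ to $i$, its stored value must decrease by $T(s_i-s_{i+1})$. There are only $\kappa$ positions $i\ge1$ with $s_i\ne s_{i+1}$. We keep pointers to them, and advance each affected pointer by one node. A step takes $O(\kappa+\log m)$ time.

**Many speeds.** Let $\beta=\lceil\sqrt m\rceil$, and group the steps into *epochs* of $\beta$ steps. At the start of an epoch, cut $x_1,\dots,x_{m+\beta}$ into at most $\beta+1$ blocks of at most $\beta$ terms. These blocks cover the first $m$ positions throughout the epoch.

A block stores the number $o$ of terms before it, a reference value $o'$, numbers $a_1,a_2,\dots$, and coefficients $h_0,\dots,h_\beta$. Its $i$-th term equals
$$a_i+\sum_{r=0}^{\beta}h_r\,s_{o'+i-r}. \tag{4.2}$$
It also stores its first term explicitly. Initially $o'=o$ and all $h_r$ are zero. Within an epoch, $0\le o'-o\le\beta$.

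The sum in (4.2) is the coefficient of $\xi^{\beta+i}$ in
$$\Big(\sum_{r=0}^{\beta}h_r\xi^r\Big)\Big(\sum_{e=0}^{2\beta}s_{o'-\beta+e}\,\xi^e\Big).$$
So in $O(\mathsf M(\beta))$ time we can *refresh* a block: evaluate all its terms, store them as the $a_i$, clear the $h_r$, and set $o':=o$. The operations are implemented as follows.

- For $\textsf{Add}(\Delta)$, in every block add $\Delta$ to $h_{o'-o}$ and $\Delta s_{o+1}$ to the stored first term.
- For a read, write or deletion, locate the block, refresh it, and operate on it explicitly. After a deletion, decrease $o$ in all later blocks. Empty blocks are dropped.
- For a search, scan the first terms of the blocks that start inside the stretch. Take the last such block whose first term exceeds the given value; if there is none, take the block containing the start of the stretch. Within the stretch, all terms before this block exceed the value, and no term after it does. Refresh and scan this block.

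A step costs $O(\beta)$ plus $O(1)$ refreshes. At the end of an epoch we refresh all blocks and cut the list anew, which adds $O(\mathsf M(\beta))$ amortized time per step.

Both implementations use $O(m)$ space. This proves Lemma 4.1.

## 5 Reduction from Matrix Multiplication

*Proof of Theorem 1.3.* Let $m=8K^2$ and $h(r)=r(r+2K)$. Note that $h(r)-h(r-1)=2r-1+2K>2K$ for $r\ge1$. Define
$$s_y=1+|\{r: 1\le r\le 2K-1,\ h(r)\ge y\}|\qquad(1\le y\le m).$$
There are $2K$ distinct speeds. With brackets denoting indicators,
$$s_{h(r)+e}=2K-r+[e\le0]\qquad(1\le r\le2K-1,\ |e|<2K). \tag{5.1}$$

The jobs will have weights $n,n-1,\dots,1$, lower bounds $0$, and upper bounds $S(m)\max_jd(j)\ge\varphi(N)$. By Lemma 2.1, the unique optimal solution satisfies
$$p^*(N_k)=\min_Y\{\varphi(Y)+\overline p(N_k\setminus Y)\}=\varphi(N_k).$$
Call a job *alive* before its due date. By (2.1), the job $j$ of rank $k$ receives
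$$p^*(j)=\int_0^{d(j)}s_{R(j,\tau)}\,d\tau, \tag{5.2}$$
where $R(j,\tau)$ is the number of jobs of $N_k$ alive at time $\tau$.

*One pair of matrices $A,B$.* Add $1$ to every entry of $B$. The original product is recovered afterwards by subtracting the row sums of $A$. Divide time into consecutive slots $(t,l)$, $1\le t,l\le K$, in lexicographic order, and give slot $(t,l)$ the length $B(t,l)\in\{1,2\}$.

The priority order consists of groups $E_1,P_1,\dots,E_K,P_K$. Each $P_i$ has $2K$ jobs that are alive in all slots. We choose the due dates in the groups $E_i$ so that, in slot $(t,l)$, exactly
$$o_i(t,l)=h(K+i-t)-2l+1-A(i,t)$$
alive jobs precede $P_i$. The required numbers of alive jobs in $E_1$ and in $E_i$, $i\ge2$, are $e_1=o_1$ and $e_i=o_i-o_{i-1}-2K$. Such due dates exist provided these numbers are nonnegative and nonincreasing in time. To check this, write $r=K+i-t$.

- For $i=1$, the number $e_1$ decreases with $l$, and $h(r-1)<h(r)-2K\le e_1<h(r)$. So it is positive, and it also decreases when $t$ increases.
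- For $i\ge2$, we have $e_i=2r-1+A(i-1,t)-A(i,t)\in[2r-2,2r]$, independently of $l$. This is nonnegative, and for the next value of $t$ it is at most $2r-2$.

The number of jobs so far is $o_K(1,1)+2K\le8K^2-4K<m$. We append jobs of lowest priority, alive in all slots, until there are $2m$ jobs.

Let $j$ be the $2c$-th job of $P_i$, where $1\le c\le K$. Throughout slot $(t,l)$,
$$R(j,\tau)=h(K+i-t)+e,\qquad e=2(c-l)+1-A(i,t).$$
Here $|e|<2K$. Moreover, $e\le0$ exactly when $l>c$, or when $l=c$ and $A(i,t)=1$. By (5.1) and (5.2),
$$p^*(j)=\sum_{t,l}(K-i+t)B(t,l)+\sum_t\sum_{l>c}B(t,l)+\sum_tA(i,t)B(t,c).$$
The last sum is the entry $(i,c)$ of $AB$. The first two can be computed for all $(i,c)$ in $O(K^2)$ time from the row and column sums of $B$. The construction also takes $O(K^2)$ time.

*Several pairs.* The speeds depend only on $K$. Place the $q$ constructions in consecutive time periods, and give earlier constructions higher priority. During the period of one construction, the jobs of earlier ones are no longer alive. Every job of a later one is preceded by at least $m$ alive jobs, so its integrand in (5.2) is zero during this period. Each construction therefore has the same optimal requirements as in isolation. □

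**Corollary 5.1.** *Fix $0<\alpha\le1$ and $0<\varepsilon\le1/2$. Suppose optimal requirements can be computed in $O(nm^{1/2-\varepsilon})$ time for instances of Uni-SameR-ArbD with $m=\Theta(n^\alpha)$, $\kappa=\Theta(\sqrt m)$ and polynomially bounded integer data. Then two $L\times L$ Boolean matrices can be multiplied in $O(L^{3-6\alpha\varepsilon/(2+\alpha)})$ time.*

*Proof.* Put $K=\lceil L^{3\alpha/(2+\alpha)}\rceil$ and split the product into $q=\lceil L/K\rceil^3$ products of $K\times K$ blocks. Theorem 1.3 gives an instance with $n=\Theta(L^3/K)$ and $m=8K^2=\Theta(n^\alpha)$. Solving it and adding up the block products takes $O(L^3K^{-2\varepsilon})$ time. □

The reduction itself uses no fast matrix multiplication. The *combinatorial Boolean matrix multiplication conjecture* asserts that algorithms avoiding Strassen-type methods, an informally defined class, cannot reach $O(L^{3-\delta})$ time for any $\delta>0$; see [6] for recent progress. Under this conjecture, no such algorithm solves Uni-SameR-ArbD in $O(nm^{1/2-\varepsilon})$ or $O(n\kappa^{1-\varepsilon})$ time.

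## Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

(i) Let $k<k'$, $Y=Y_k$ and $Y'=Y_{k'}$. Submodularity and $u_k\le u_{k'}$ give
$$g_{k'}(Y\cup Y')-g_{k'}(Y')\le g_k(Y)-g_k(Y\cap Y')\le0.$$
Hence $Y\cup Y'$ minimizes $g_{k'}$, and $Y\subseteq Y'$.

(ii) Every feasible $p$ satisfies, for all $k$ and $Y$,
$$p(N_k)\le\varphi(Y)+\overline p(N_k\setminus Y)-\underline p(Y\setminus N_k)=\overline p(N_k)+g_k(Y). \tag{A.1}$$
Start from $\underline p$ and raise the jobs in priority order, each as far as feasibility allows. After $k$ steps, let $Y$ be the union of all sets $X$ with $p(X)=\varphi(X)$. Submodularity gives $p(Y)=\varphi(Y)$. The jobs of $N_k\setminus Y$ are at their upper bounds, and those outside $N_k$ are at their lower bounds. So (A.1) is an equality for this $Y$.

The final vector therefore maximizes every $p(N_k)$, with value $\overline p(N_k)+\mu_k$, and hence equals $p^*$. The objective $\sum_jw(j)p(j)$ is a nonnegative combination of the numbers $p(N_k)$. All coefficients are positive when the weights are positive and distinct. This proves optimality and uniqueness. □

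### A.2 Proof of Lemma 3.1

Since $\lambda$ is not full, $|Y_\lambda|<m$. Every entry of $u_\lambda$ in $Y_\lambda$ is strictly larger than every entry outside it, since otherwise an exchange would give a minimizer not contained in $Y_\lambda$. Let $W$ consist of $N_\rho\setminus N_\lambda$ and the jobs of the $m$ largest entries of $u_\lambda$. Then $Y_\lambda\subseteq W$ and $|W|\le2m$.

Let $j\notin W$ have rank $k$. If $k\le\lambda$, then $j\notin Y_k$, so $\mu_k=\mu_{k-1}$ and $p^*(j)=\overline p(j)$. If $k>\rho$, then $Y_{k-1}=Y_k=N$, so $p^*(j)=\underline p(j)$. We may thus fix all jobs outside $W$.

Keep the $m$ largest fixed jobs (all of them if there are fewer), and remove the other fixed jobs, of total requirement $T$. The set $N'$ of remaining jobs has at most $3m$ elements. By (2.1), a vector can be scheduled exactly when its total is at most $S(m)$ and its $i$ largest entries sum to at most $S(i)$ for each $i<m$. These largest entries can be taken from $N'$. The constraints therefore become
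$$p(X)\le\min\{S(|X|),\ S(m)-T\}\qquad(X\subseteq N').$$

The right-hand side is a nondecreasing concave function of $|X|$ that vanishes at $0$. Its positive increments are the speeds of an instance of Uni-SameR-SameD on $N'$; if there are none, $p=0$ on $N'$. By [12, Theorem 5.3], an instance with $n'$ jobs can be solved in $O(n'\log n')$ time, which here is $O(m\log m)$. The reduction takes $O(n)$ time by selection. □

### A.3 The Lower Bound in Theorem 1.1

Writing the solution takes $\Omega(n)$ time. For the other term, take due date $1$ and speeds $m,m-1,\dots,1$. Give $m$ jobs unit weights, lower bounds $0$ and upper bounds $z\in\mathbb R_+^m$, and fix all other jobs at $0$. The optimal solution equals $z$ exactly when $z$ can be scheduled.

By the greedy description of polymatroid vertices [8], each vertex of the polytope of schedulable vectors assigns the $i$ largest speeds to some $i$ jobs, and zero to the rest. The function $\sum_jz(j)^2$ is strictly convex, so over this polytope it is maximized exactly at the permutations of $(1,\dots,m)$.

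Thus an algorithm for Uni-SameR-SameD, with $O(m)$ further operations, decides whether $z$ is such a permutation. This set has $m!$ connected components. By Ben-Or's theorem [2], an algebraic computation tree deciding a subset of $\mathbb R^m$ with $c$ components has depth $\Omega(\log c)-O(m)$. Here this is $\Omega(m\log m)$. □
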